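# A Short Proof of Finite Convergence of the Probabilistic Ellipsoid Algorithm for Solution Sets of Positive Volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained convergence proof for the probabilistic Ellipsoid Algorithm of Kanev, De Schutter and Verhaegen for robust linear matrix inequalities (LMIs) in $N\ge2$ unknowns. Suppose that the solution set $\mathcal S$ has positive volume and lies in the initial ellipsoid $E^{(0)}$. Then at most $2N\ln(\operatorname{vol}E^{(0)}/\operatorname{vol}\mathcal S)$ correction steps occur. If the samples are independent and expose each infeasible iterate with positive probability, a solution is almost surely reached in finitely many iterations. The geometric part of the proof consists of multiplying two linear relations in one variable. The original statement also asserts convergence when $\mathcal S$ has zero volume. That assertion is false: in a planar example satisfying its hypotheses, the iterates are almost surely unbounded. A weaker statement is proved in its place.

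**keywords:** ellipsoid algorithm, robust LMIs, randomized algorithms.

## 1 Introduction

The probabilistic Ellipsoid Algorithm (EA) was introduced by Kanev, De Schutter and Verhaegen [8] for robust controller design. It combines the constraint sampling of Polyak and Tempo [10] and Calafiore and Polyak [5] with the ellipsoid method of Yudin and Nemirovski [15] and Shor [13]. Each iteration looks at a single sampled LMI, and no inner radius of the solution set has to be known. Its complexity was studied further by Oishi [9].

The main result of [8] is Lemma 2 there, with Lemma 3 as its quantitative form. It assumes that the initial ellipsoid contains the solution set and that each infeasible iterate is detected with positive probability. For a solution set of positive volume, it gives almost sure finite convergence and a bound on the number of corrections. For one of zero volume, it asserts almost sure convergence to a solution in the limit.

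The proof in [8] imports its two substantial ingredients. One is a subgradient formula from [5]. The other is the classical lemma, quoted from [2], that the updated ellipsoid covers half of the old one and has smaller volume. Direct proofs of this lemma appear in [3, 7], and Saxena [12] gives a deliberately elementary one. Another approach, due to Burrell and Todd [4] and used in [6, 11, 14], adds a product of two linear forms to the quadratic form that defines the ellipsoid.

The proof below establishes the positive-volume statements in full and quotes neither ingredient. A trace inequality supplies the cut. The covering property follows from the effect of an update on $1-s$ and $1+s$, where $s$ is the normalized coordinate across the cut. The overall strategy of comparing volumes is the classical one.

The zero-volume statement cannot be proved, because it is false. What does hold, for a non-empty solution set inside the initial ellipsoid, is that the iterates almost surely do not converge to a point that violates the LMI with positive probability.

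Section 2 fixes the setting and gives the counterexample. Section 3 contains the proof and compares it with earlier ones. Section 4 treats solution sets of zero volume, and Section 5 summarizes.

## 2 Introduction to the Problem

### 2.1 Notation and Problem Formulation

The Euclidean norm is written $|\cdot|$ and the Frobenius norm $\|\cdot\|$. Inequalities between symmetric matrices refer to the semidefinite order. For symmetric $A$, the matrix $\Pi^+A$ is obtained by replacing the negative eigenvalues of $A$ by zero. For $P>0$, let
$$E(x,P)=\{y\in\mathbb R^N:(y-x)^TP^{-1}(y-x)\le1\}.$$

Let $N\ge2$, let $\mathcal X\subseteq\mathbb R^N$ be convex, and let $\Delta$ be a random element of an uncertainty set $\mathbf\Delta$. Consider
$$U(x,\Delta)=U_0(\Delta)+\sum_{j=1}^Nx_jU_j(\Delta),$$
where the $U_j$ are real symmetric matrices depending measurably on $\Delta$. The solution set is
$$\mathcal S=\{x\in\mathcal X:U(x,\Delta)\le0\text{ for all }\Delta\in\mathbf\Delta\}.$$
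The size and the probability of a violation at $x$ are
$$v(x,\Delta)=\|\Pi^+U(x,\Delta)\|,\qquad \rho(x)=\operatorname{Prob}(v(x,\Delta)>0).$$

### 2.2 The Ellipsoid Algorithm (EA)

The algorithm starts from $x^{(0)}$ and $P_0>0$. It uses independent copies $\Delta^{(0)},\Delta^{(1)},\dots$ of $\Delta$ and produces the ellipsoids $E^{(i)}=E(x^{(i)},P_i)$.

**Algorithm 1 (Ellipsoid Algorithm [8])** Write $(x,P,\Delta)$ for $(x^{(i)},P_i,\Delta^{(i)})$ and $(x',P')$ for $(x^{(i+1)},P_{i+1})$.

*Step 1:* Compute $W=\Pi^+U(x,\Delta)$. If $W=0$, leave $x$ and $P$ unchanged.

*Step 2:* If $W\ne0$, make a *correction step*. Let $g$ be the vector with entries $g_j=\operatorname{Tr}(U_j(\Delta)W)$, put $p=Pg/\sqrt{g^TPg}$, and set
$$x'=x-\frac{p}{N+1},\qquad P'=\frac{N^2}{N^2-1}\Big(P-\frac{2}{N+1}\,pp^T\Big).\tag{1}$$

The vector used in [8] is $g/v(x,\Delta)$. It gives the same $p$, whichever norm is used to define $v$. Volumes of ellipsoids are taken in $\mathbb R^N$, without intersecting with $\mathcal X$, as in the estimate that [8] quotes from [2]. The following condition is Assumption 2 of [8].

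**Assumption 1** *Every possible iterate $x\notin\mathcal S$ satisfies $\rho(x)>0$.*

According to the second part of [8, Lemma 2], Assumption 1 and $\mathcal S\subseteq E^{(0)}$ force $x^{(i)}$ to converge almost surely to a point of $\mathcal S$ when $\operatorname{vol}\mathcal S=0$. The next example refutes this. Failure of the deterministic method on sets of zero volume is an old observation, which I recall from the survey [1]. The example shows that random sampling does not prevent it.

**Example 1 (Divergence of the EA)** Let $\mathcal X=\mathbb R^2$ and let $\Delta$ be uniform on $[0,1]$. Put
$$U(x,\Delta)=\operatorname{diag}(x_j,-x_j),\qquad j=j(\Delta)=\begin{cases}2,&\Delta\le1/4,\\ 1,&\Delta>1/4.\end{cases}$$
Then $\mathcal S=\{0\}$, and $\rho(x)\ge1/4$ for every $x\neq0$. Take $P_0=I$ and $x^{(0)}=(1/\pi,1/\pi)^T$, so that $\mathcal S\subseteq E^{(0)}$.

Here $g=x_je_j$, with $e_j$ the $j$-th coordinate vector. If $P=\operatorname{diag}(a_1^2,a_2^2)$ with $a_1,a_2>0$, a correction step changes $x_j$ by $\pm a_j/3$. It keeps $P$ diagonal, multiplying $a_j^2$ by $4/9$ and the other diagonal entry by $4/3$. All increments of the coordinates are therefore algebraic numbers. Since $1/\pi$ is transcendental, no coordinate ever vanishes, and every iteration is a correction step.

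Let $n_i$ be the number of the first $i$ samples with $j=2$. After $i$ iterations, $a_2^2=(4/3)^i\,3^{-n_i}$. By the strong law of large numbers, almost surely $n_i/i\to1/4$, and then
$$\frac1i\ln a_2^2\ \longrightarrow\ \ln\frac43-\frac14\ln3=\frac14\ln\frac{256}{243}>0.$$
So there are infinitely many steps with $j=2$, and their lengths $a_2/3$ tend to infinity. The sequence $x^{(i)}$ is unbounded with probability one. ■

## 3 Convergence of the EA

**Theorem 1 (Finite convergence)** *Let $N\ge2$ and $\emptyset\ne\mathcal S\subseteq E^{(0)}$. For every sequence of samples, the EA is well defined and $\mathcal S\subseteq E^{(i)}$ for all $i$. If moreover $\operatorname{vol}\mathcal S>0$, the following hold.*

*(a) Under Assumption 1, with probability one the iterates equal a fixed point of $\mathcal S$ from some iteration on.*

*(b) For every sequence of samples, the number of correction steps is at most*
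$$2N\ln\frac{\operatorname{vol}E^{(0)}}{\operatorname{vol}\mathcal S}.$$

Part (a) is the first part of [8, Lemma 2]. Part (b) implies [8, Lemma 3], where the logarithm is rounded up.

**Proof:** Put $h=1/N$. Consider a correction step from an ellipsoid $E(x,P)\supseteq\mathcal S$, and write $P=BB^T$ with $B$ invertible. Fix $y\in\mathcal S$ and let $z=B^{-1}(x-y)$. Membership of $y$ in $E(x,P)$ means that $|z|\le1$.

*The cut.* Since $WU(x,\Delta)=W^2$, $W\ge0$ and $U(y,\Delta)\le0$,
$$(B^Tg)^Tz=g^T(x-y)=\operatorname{Tr}(W^2)-\operatorname{Tr}\big(WU(y,\Delta)\big)\ge\|W\|^2>0.\tag{2}$$
Hence $g\neq0$ and the step is defined. With $u=B^Tg/|B^Tg|$ we have $p=Bu$ and
$$z=su+w,\qquad w\perp u,\qquad 0<s\le1,\qquad |w|^2\le1-s^2.$$

*The inclusion.* Let $D$ be the symmetric matrix that multiplies $u$ by $1+h$ and every vector orthogonal to $u$ by $\sqrt{1-h^2}$. By (1),
$$P'=B\Big[\tfrac{N^2}{N^2-1}\big(I-\tfrac{2}{N+1}uu^T\big)\Big]B^T=BD^{-2}B^T.$$
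So $P'>0$, and we may take $B'=BD^{-1}$. The new coordinate vector of $y$ is
$$z'=D\Big(z-\frac{u}{N+1}\Big)=s'u+\sqrt{1-h^2}\,w,\qquad s'=(1+h)s-h.$$
Now
$$1-s'=(1+h)(1-s),\qquad 1+s'\ge(1-h)(1+s),\tag{3}$$
where the two sides of the inequality differ by $2hs$. Both right-hand sides are non-negative, so multiplication gives
$$1-s'^2\ge(1-h^2)(1-s^2)\ge(1-h^2)|w|^2.$$
This says that $|z'|\le1$. By induction, every $E^{(i)}$ contains $\mathcal S$.

*The count.* The step divides the volume of the ellipsoid by $\det D=(1+h)^{(N+1)/2}(1-h)^{(N-1)/2}$, and
$$\ln\det D=\frac N2\big[(1+h)\ln(1+h)+(1-h)\ln(1-h)\big]\ge\frac N2h^2=\frac1{2N}.$$
Indeed, as a function of $h$, the bracket vanishes at $0$ together with its derivative, and its second derivative is $2/(1-h^2)\ge2$. After $k$ correction steps we thus have $\operatorname{vol}\mathcal S\le e^{-k/(2N)}\operatorname{vol}E^{(0)}$. This proves (b).

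*The last iterate.* Given $x^{(i)}$, the probability that the next $m$ samples cause no correction is $(1-\rho(x^{(i)}))^m$. Letting $m\to\infty$ shows that the event "$\rho(x^{(i)})>0$ and no further correction occurs" has probability zero. So does the union of these events over $i$. By (b) the iterates are eventually constant, so their final value $x^*$ almost surely satisfies $\rho(x^*)=0$. Assumption 1 then gives $x^*\in\mathcal S$, which proves (a). ■

**Comparison with earlier proofs.** Several ingredients above are standard. Updating a factor of $P$ is Shor's space dilation [13]. Pairing an LMI with a positive semidefinite matrix is the usual way to obtain a cut [2]. The factor $e^{-1/(2N)}$ is classical [7], and the idea of the last paragraph comes from [10, 5].

The step I have not seen elsewhere is (3). Its closest relative is the identity
$$1-|z'|^2=(1-h^2)(1-|z|^2)+2h(1+h)\,s(1-s),$$
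which in various normalizations underlies [12] and the approach of [4, 6, 14]. The relations (3) are a factored form of it. Compared with a complete proof assembled from those sources, three pieces of work disappear.

1. *The convex analysis of $v$.* Line (2) replaces the convexity and subgradient lemma of [5]. It also shows that the denominator in the update is non-zero.
2. *The quadratic computation.* The new quadratic form is not expanded and regrouped, as in [12], and no square is completed, as in [14]. Only the two linear relations (3) have to be checked.
3. *The passage back to the recursion (1).* This takes a chain of rotations and scalings in [12], and the Sherman–Morrison formula in [3]. Here the single matrix $D$ is read off from (1), and it gives positivity, inclusion and volume.

## 4 Solution Sets of Zero Volume

Example 1 shows that the iterates need not have a limit when $\operatorname{vol}\mathcal S=0$. The argument in [8] infers convergence from $\operatorname{vol}E^{(i)}\to0$, but an ellipsoid of small volume can be very long. Feasibility of the limit, when there is one, can still be proved.

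**Theorem 2 (Feasibility of limits)** *Let $N\ge2$ and $\emptyset\ne\mathcal S\subseteq E^{(0)}$. With probability one, either $x^{(i)}$ has no limit or its limit $x^*$ satisfies $\rho(x^*)=0$. In the latter case $x^*\in\mathcal S$, provided that $\rho>0$ everywhere outside $\mathcal S$.*

**Proof:** Put
$$L(\Delta)=1+\Big(\sum_{j=1}^N\|U_j(\Delta)\|^2\Big)^{1/2},\qquad \varphi(x,\Delta)=\frac{v(x,\Delta)}{L(\Delta)}.$$
The number $v(x,\Delta)$ is the Frobenius distance from $U(x,\Delta)$ to the negative semidefinite cone. Also $\|U(x,\Delta)-U(y,\Delta)\|\le L(\Delta)|x-y|$. Hence $\varphi$ is 1-Lipschitz in $x$.

At a correction step, the Cauchy–Schwarz inequality gives $|g|\le Lv$. From (2), $|z|\le1$ and (1),
$$v^2\le|B^Tg|=(N+1)\,g^T(x-x')\le(N+1)\,Lv\,|x-x'|.$$
At all other iterations $v=0$. Therefore, for every $i$,
$$\varphi(x^{(i)},\Delta^{(i)})\le(N+1)\,|x^{(i+1)}-x^{(i)}|.\tag{4}$$

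Consider the countably many pairs of a point $q\in\mathbb Q^N$ and a rational $\varepsilon>0$ such that $\operatorname{Prob}(\varphi(q,\Delta)>\varepsilon)>0$. By independence, almost surely each such pair satisfies $\varphi(q,\Delta^{(i)})>\varepsilon$ for infinitely many $i$. Fix a sample sequence with this property.

Suppose that $x^{(i)}\to x^*$ and $\rho(x^*)>0$. Choose a rational $\varepsilon>0$ with $\operatorname{Prob}(\varphi(x^*,\Delta)>2\varepsilon)>0$, and then $q\in\mathbb Q^N$ with $|q-x^*|<\varepsilon/4$. By the Lipschitz property, $(q,\varepsilon)$ is one of the pairs above. Since $|x^{(i)}-q|<\varepsilon/2$ for large $i$, it follows that $\varphi(x^{(i)},\Delta^{(i)})>\varepsilon/2$ infinitely often. This contradicts (4), whose right-hand side tends to zero. ■

## 5 Conclusions

For solution sets of positive volume, the finite convergence result and the correction bound of [8] were proved from first principles under the original hypotheses. The covering property of the updated ellipsoid was reduced to the two linear relations (3). The zero-volume assertion of [8] fails even for a one-point solution set in the plane, with every infeasible point detected with probability at least $1/4$. It was replaced by Theorem 2, which restricts the possible limits of the iterates but does not assert that a limit exists.
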